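# Convergence rates of deep copula density estimation via independent pairs and a running maximum

Claude

*Autonomous unpublished manuscript*

**Abstract**

The copula density of a response and a covariate vector can be estimated by minimizing a U-statistic loss over deep neural networks. Its convergence rate under a low intrinsic dimension was obtained from U-process techniques, local complexity analysis and network approximation theory. We give an elementary proof of this rate. The stochastic error is reduced to a sum over independent pairs and bounded by one exponential moment. The approximating network is a running maximum of penalized Taylor polynomials. The only external ingredient beyond elementary calculus and probability is the classical bound on sign patterns of polynomials. The resulting bound holds in expectation at every sample size, and a suitable depth removes both the logarithmic factor and the dimensional prefactor of the original rate.

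**Keywords:** Copula density; Deep neural networks; Intrinsic dimension; Offset Rademacher complexity; U-statistics.

**Mathematics Subject Classification (2020):** 62G07, 62G20

## 1 Introduction

Let $Z=(X,Y)$ consist of covariates $X\in\mathbb R^d$ and a real response $Y$, and let $\rho_0$ be the density of its law with respect to the product of the two marginals. Weighting the law of $Y$ by this copula density gives the conditional law of $Y$ given $X$. Anonymous (n.d.), called the source paper below, builds a distributional learning method on this fact. Its main result, Theorem 3.1 there, states that a deep network estimator of a $\beta$-smooth $\rho_0$ supported near a $d_{\mathcal M}$-dimensional manifold satisfies

$$\|\widehat\rho-\rho_0\|_{L_2(Z)}=O_p\Big(C_{d,\mathcal M}\log(n)\,n^{-\frac{\beta}{d_\star+2\beta}}\Big),\qquad d_\star=O(d_{\mathcal M}\log d).\tag{1}$$

Here $C_{d,\mathcal M}$ is linear in $d$ and polynomial in $d_{\mathcal M}$, the width is $O(C_{d,\mathcal M})$, and the depth is $O(n^{d_\star/\{2(d_\star+2\beta)\}}\log n)$. This paper gives a simpler proof of (1).

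Earlier work on such rates falls into three groups. The first concerns density ratio estimation by divergence minimization, such as Nguyen et al. (2010), Zheng et al. (2026) and, for the joint-to-product ratio, Han et al. (2025). The second concerns pairwise losses. Clémençon et al. (2008) split such a loss into a linear and a degenerate part, and bound the latter by a moment inequality for U-processes. The source paper combines these techniques with local complexities, and Lang et al. (2026) develop a new U-process inequality for a related likelihood estimator. The third concerns approximation near low-dimensional sets. Jiao et al. (2023) obtain the effective dimension $O(d_{\mathcal M}\log d)$ from a random projection of the manifold and the bit-extraction networks of Lu et al. (2021). Nagler and Langer (2026) reach optimal network sizes through a memorization theorem, without tracking the dependence of the constants on $d$.

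Three observations make these tools unnecessary for (1). First, the second moment of the excess loss kernel itself is bounded by a multiple of its mean. We can therefore pass directly to independent pairs, with no degenerate part and no localization. Second, the factor $\log d$ in $d_\star$ leaves enough depth to visit the balls of a cover one at a time, in the original coordinates. No projection, chart, partition of unity or bit extraction is needed. Third, the same construction approximates the logarithm, which handles the exponential output of the estimator even where $\rho_0$ vanishes.

The individual devices are known. Averaging over permutations is due to Hoeffding (1963), and Clémençon et al. (2008) apply it to suprema. The offset symmetrization follows Liang et al. (2015); see also Duan et al. (2023). The counting argument is that of Goldberg and Jerrum (1995), and the multiplication network is that of Yarotsky (2017). Maxima of localized Taylor approximations appear in Nakada and Imaizumi (2020) and Zhang et al. (2023). Running maxima and registers in narrow networks appear in Hanin and Sellke (2017) and Kidger and Lyons (2020). Our contribution is to show that these elementary devices suffice for (1), including its dependence on $d$.

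Section 2 states the conditions and the theorem. Sections 3 and 4 present the bounds on the stochastic and approximation errors, and Section 5 discusses their scope. All proofs are in the supplemental material (SM) that follows the references.

## 2 Copula density estimation with a low intrinsic dimension

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be $n\ge2$ independent observations with law $P$ on $\mathcal Z=\mathcal X\times\mathcal Y$. Write $Q=P_X\otimes P_Y$ and $\rho_0=\mathrm dP/\mathrm dQ$, and let $\|\cdot\|_Q$ be the $L_2(Q)$ norm. For a convex $\phi$ with Fenchel dual $\phi_*$, put $\ell_1(t)=\phi_*\{\phi'(t)\}=t\phi'(t)-\phi(t)$ and $\ell_2(t)=\phi'(t)$. The loss of the source paper is

$$\widehat L_n(\rho)=\frac1{n(n-1)}\sum_{i\ne j}\big[\ell_1\{\rho(X_i,Y_j)\}-\ell_2\{\rho(X_i,Y_i)\}\big].$$

Let $s=\lceil\beta\rceil-1$. The Hölder class $\mathcal H^\beta(\mathcal Z,B)$ consists of restrictions of functions on a convex set containing $\mathcal Z$ whose partial derivatives up to order $s$ are bounded by $B$, and whose derivatives of order $s$ are $(\beta-s)$-Hölder with constant $B$. For $\rho_0$ in this class, Taylor's formula gives

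$$\Big|\rho_0(z)-\sum_{|\alpha|\le s}\frac{\partial^\alpha\rho_0(a)}{\alpha!}(z-a)^\alpha\Big|\le B\|z-a\|_1^\beta\qquad(a,z\in\mathcal Z).\tag{2}$$

From now on, distances and closed balls refer to the norm $\|\cdot\|_1$.

**Condition 2.1** *(i) $\mathcal X$ is compact. (ii) For some $c_1>0$, $\mathrm P(|Y|>t)\le e^{-c_1t}$ for all $t>0$. (iii) $\rho_0\in\mathcal H^\beta(\mathcal Z,B)$. (iv) Almost surely, $X$ is within distance $\tau\le1$ of a set $\mathcal M_X$ that can be covered by at most $(d^A/r)^{d_{\mathcal M}}$ balls of radius $r$, for every $r\in(0,1]$. Here $A>0$ is a constant and $2\le d_{\mathcal M}\le d$.*

**Condition 2.2** *The values of $\rho_0$ and of the candidate functions lie in an interval $I\subset[0,B]$ on which $c_2^{-1}\le\phi''\le c_2$.*

Accordingly, $\mathcal F=\mathcal F_n(L,D)$ is the set of functions $e^f$ that map $\mathcal Z$ into $I$, where $f$ is a ReLU network with $L$ hidden layers of width at most $D$. The weights are otherwise unrestricted. The estimator $\widehat\rho$ is a measurable minimizer of $\widehat L_n$ over $\mathcal F$.

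These conditions make explicit those of the source paper, whose supplement was not available to us. Its bounds on the candidates have to be read as a constraint on the class, because unconstrained networks include all constants. Its manifold assumption gives (iv), with $\mathcal M_X$ the projection of $\mathcal M$ to the covariate space. Indeed, a compact smooth manifold is a finite union of Lipschitz images of $[0,1]^{d_{\mathcal M}}$, and (iv) lets their number and Lipschitz constants grow polynomially in $d$. Cylinders $\mathcal M_X\times\mathbb R$ are also allowed. The main text of the source paper does not specify the radius of the neighborhood of $\mathcal M$, so we keep $\tau$ in the bound.

Throughout, $C$ denotes positive constants that depend only on $(A,\beta,B,c_1,c_2)$, and $C_0$ is the absolute integer constant of Lemma 4.1. The quantities $d$, $d_{\mathcal M}$ and $\tau$ may vary with $n$.

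**Theorem 2.1** *Assume Conditions 2.1 and 2.2. Let $d_\star\ge d_{\mathcal M}\log d+2d_{\mathcal M}+4$ and $\Lambda_n=n^{d_\star/\{2(d_\star+2\beta)\}}$. For all $D\ge d+1+C_0$ and $L\ge d^{-3/2}\Lambda_n$,*

$$\big(\mathrm E\|\widehat\rho-\rho_0\|_Q^2\big)^{1/2}\le C\Big(\tau^\beta+\frac{LD^{3/2}}{\sqrt n}\Big).\tag{3}$$

*Moreover, for $D=d+1+C_0$ and $L=\lceil\gamma d^{-3/2}\Lambda_n\rceil$ with any $\gamma\ge1$,*

$$\big(\mathrm E\|\widehat\rho-\rho_0\|_Q^2\big)^{1/2}\le C\Big(\tau^\beta+\gamma\,n^{-\frac\beta{d_\star+2\beta}}\Big).\tag{4}$$

*Both bounds also hold in $L_2(Z)=L_2(P)$.*

To recover (1), note that the smallest admissible $d_\star$ is at most $7d_{\mathcal M}\log d$, and take $\gamma=d\log n$. The width is then $O(d)$ and the depth is $\lceil d^{-1/2}\Lambda_n\log n\rceil=O(\Lambda_n\log n)$, as required. Markov's inequality gives (1) with $C_{d,\mathcal M}=d$ for neighborhoods of radius

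$$\tau=O\big\{(d\log n)^{1/\beta}\,n^{-1/(d_\star+2\beta)}\big\}.\tag{5}$$

If $\tau=O(n^{-1/(d_\star+2\beta)})$, the choice $\gamma=1$ improves (1) by the factor $d\log n$.

A restriction such as (5) is necessary. Section S.4 shows that a radius of constant order rules out any uniform dimension reduction. It also shows that if (1) holds uniformly for a radius $n^{-a}$, with an effective dimension at most $d/2$, then that radius satisfies (5) after a change of the constant in $d_\star=O(d_{\mathcal M}\log d)$.

## 3 Stochastic error control with independent pairs

In this section, let $D\ge d+1$ and $V=LD^2(LD+\log n)$. We first replace the networks by a finite set on the sample.

**Lemma 3.1** *Given at most $n$ points of $\mathcal Z$, there is a set $\mathcal F'\subset\mathcal F$ with $\log|\mathcal F'|\le CV$ such that every member of $\mathcal F$ is within $B/n$ of some member of $\mathcal F'$ at all of these points.*

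A U-statistic is an average of means over disjoint pairs, and a supremum is convex. Applying this to the population excess loss minus *twice* the empirical one retains a negative quadratic term, which yields the fast rate.

**Lemma 3.2** *Under Condition 2.2,*

$$\mathrm E\|\widehat\rho-\rho_0\|_Q^2\le C\Big(\inf_{\rho\in\mathcal F}\|\rho-\rho_0\|_Q^2+\frac Vn\Big).$$

## 4 Copula density approximation with a running maximum

To join local polynomial approximations, we penalize each one outside its own ball and take the maximum. Overlaps do no harm, and a narrow network can update the maximum one ball at a time.

**Lemma 4.1** *Let $F$ be a real function on a set $S\subset\mathbb R^q$ covered by $N$ balls with centers $a_j$ and radii $\delta_j>0$, and let $H,\epsilon>0$. Suppose that for each $j$ there is a polynomial $T_j$ of degree at most $m$, whose absolute coefficients sum to at most $H$, such that*

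$$\Big|F(z)-T_j\Big(\frac{z-a_j}{2\delta_j}\Big)\Big|\le\epsilon\qquad\text{for }z\in S\text{ with }\|z-a_j\|_1\le2\delta_j.$$

*Then $F$ is within $2\epsilon$ on $S$ of a ReLU network of width at most $q+C_0$ and depth at most $C_0N(m+1)^2q^{m+1}\log(2+mH/\epsilon)$, where $C_0$ is an absolute constant.*

We apply Lemma 4.1 to $\rho_0$ and then to the logarithm. The error is measured under $Q$, which need not be concentrated near $\mathcal M$. We therefore cover the covariates and the response separately.

**Lemma 4.2** *Under Conditions 2.1 and 2.2, there is $K>0$, depending only on $(A,\beta,B,c_1)$, with the following property. If $0<r\le1/e$, $D\ge d+1+C_0$ and $L\ge d^{Kd_{\mathcal M}}r^{-d_{\mathcal M}-2}$, then*

$$\inf_{\rho\in\mathcal F}\|\rho-\rho_0\|_Q\le C(r+\tau)^\beta.$$

The factor $d^{Kd_{\mathcal M}}$ is absorbed by the exponent $d_\star$, since it is at most $r^{-(d_{\mathcal M}\log d)/2}$ once $r\le e^{-2K}$. For larger $r$, an error of order $r^\beta$ follows from boundedness alone. This is why the crude counts in the construction do not affect the prefactor in Theorem 2.1.

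## 5 Discussion

The proof has two further consequences. If $\rho_0$ is a Hölder function of $y$ and a subvector of $x$, Condition 2.1(iv) is needed only for that subvector: the approximating network can ignore the other inputs, and Lemma 3.2 does not use (iv). If $d$ is fixed and constants may depend on it, Lemmas 3.2 and 4.2 give (4) with $\gamma=1$ and $d_\star=2d_{\mathcal M}+4$, at a depth of order $\Lambda_n$.

As in the source paper, the exponent is not claimed to be minimax optimal. We have not revisited that paper's subsequent application of (1) to conditional sampling.

## References

Anonymous. Distributional learning via deep copula density weighting. Manuscript, n.d.

Martin Anthony and Peter L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

Stéphan Clémençon, Gábor Lugosi, and Nicolas Vayatis. Ranking and empirical minimization of U-statistics. *The Annals of Statistics*, 36(2):844–874, 2008.

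Chenguang Duan, Yuling Jiao, Lican Kang, Xiliang Lu, and Jerry Zhijian Yang. Fast excess risk rates via offset Rademacher complexity. In *International Conference on Machine Learning*, 2023.

Paul W. Goldberg and Mark R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

Dongxiao Han, Siming Zheng, Guohao Shen, Xinyuan Song, Liuquan Sun, and Jian Huang. Deep mutual density ratio estimation with Bregman divergence and its applications. *Journal of the American Statistical Association*, 2025.

Boris Hanin and Mark Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Yuling Jiao, Guohao Shen, Yuanyuan Lin, and Jian Huang. Deep nonparametric regression on approximate manifolds: Nonasymptotic error bounds with polynomial prefactors. *The Annals of Statistics*, 51(2):691–716, 2023.

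Patrick Kidger and Terry Lyons. Universal approximation with deep narrow networks. In *Conference on Learning Theory*, 2020.

Junjun Lang, Yukun Liu, and Jing Qin. Deep conditional distribution estimation via nonparametric exponential tilt models. arXiv:2611.27664, 2026.

Tengyuan Liang, Alexander Rakhlin, and Karthik Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015.

Jianfeng Lu, Zuowei Shen, Haizhao Yang, and Shijun Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53(5):5465–5506, 2021.

Thomas Nagler and Sophie Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.

Ryumei Nakada and Masaaki Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *Journal of Machine Learning Research*, 21(174):1–38, 2020.

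XuanLong Nguyen, Martin J. Wainwright, and Michael I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56(11):5847–5861, 2010.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Hugh E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

Dmitry Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

Zixuan Zhang, Minshuo Chen, Mengdi Wang, Wenjing Liao, and Tuo Zhao. Effective Minkowski dimension of deep nonparametric regression: Function approximation and statistical theories. arXiv:2306.14859, 2023.

Siming Zheng, Guohao Shen, Yuanyuan Lin, and Jian Huang. Error analysis for deep ReLU feedforward density-ratio estimation with Bregman divergence. *Journal of Machine Learning Research*, 27(15):1–60, 2026.

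## Supplemental Material

Sections S.1–S.3 prove Theorem 2.1. Section S.4 concerns the necessity of (5) and is not used in that proof. Write $\sigma(t)=\max(t,0)$. For $J=[a,b]$, let

$$[t]_J=a+\sigma(t-a)-\sigma(t-b)$$

be the point of $J$ nearest to $t$. Since $\mathrm E_Q\rho_0=1$, we have $1\in I$ and $B\ge1$.

### S.1 Proofs for Section 3

We use the following weak form of the bound of Warren (1968); see Anthony and Bartlett (1999, Theorem 8.3).

*If $p_1,\dots,p_M$ are real polynomials of degree at most $m\ge1$ on $\mathbb R^W$, then the vector $(\mathbb 1\{p_i(\theta)>0\})_{i\le M}$ takes at most $2(2eMm)^W$ values as $\theta$ varies.*

**Proof of Lemma 3.1.** Pad all hidden layers to width $D$. The network then has $W\le4LD^2$ parameters. Fix one of the given points and declare each of the $LD$ units on or off. Under this declaration, every pre-activation and the output are polynomials of degree at most $L+1$ in the parameters.

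For every point and every declaration, list the $LD$ pre-activations and the $n$ differences between the output and $\log(jB/n)$, $j=1,\dots,n$. The list has $M\le n2^{LD}(LD+n)$ polynomials. Their signs determine, layer by layer, which units are actually on at each point. They then determine which interval $((j-1)B/n,\,jB/n]$ contains the value of $e^f$ there.

Form $\mathcal F'$ by choosing one member of $\mathcal F$ for each sign vector that occurs in $\mathcal F$. By Warren's bound, $\log|\mathcal F'|\le\log2+W\log\{2eM(L+1)\}\le CV$. ∎

**Proof of Lemma 3.2.** Let $\mu=P\otimes P$, and write $\mu g$ for the integral of $g$. For $\rho\in\mathcal F$, define

$$g_\rho(z_1,z_2)=(\ell_1\circ\rho-\ell_1\circ\rho_0)(x_1,y_2)-(\ell_2\circ\rho-\ell_2\circ\rho_0)(x_1,y_1).$$

Since $\ell_1'(t)=t\phi''(t)$, $\ell_2'(t)=\phi''(t)$ and $\mathrm dP=\rho_0\,\mathrm dQ$, we have $\mu g_\rho=\mathrm E_Q\int_{\rho_0}^{\rho}(t-\rho_0)\phi''(t)\,\mathrm dt$. Hence

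$$\frac1{2c_2}\|\rho-\rho_0\|_Q^2\le\mu g_\rho\le\frac{c_2}2\|\rho-\rho_0\|_Q^2.\tag{S1}$$

Both $\ell_1$ and $\ell_2$ are $Bc_2$-Lipschitz on $I$, and $P\le BQ$. Thus $|g_\rho|\le C$ and $\mu g_\rho^2\le C\|\rho-\rho_0\|_Q^2\le C\mu g_\rho$. After dividing all the $g_\rho$ by one constant, which changes only the constants in (S1), we may assume

$$|g_\rho|\le1,\qquad\mu g_\rho^2\le\mu g_\rho.\tag{S2}$$

Let $U_ng=\{n(n-1)\}^{-1}\sum_{i\ne j}g(Z_i,Z_j)$. For any fixed $\rho\in\mathcal F$ we have $U_ng_{\widehat\rho}\le U_ng_\rho$, so

$$\mathrm E\,\mu g_{\widehat\rho}\le2\mu g_\rho+\mathrm E\sup_g(\mu g-2U_ng).\tag{S3}$$

Suprema run over $\{g_\rho:\rho\in\mathcal F\}$. They are measurable, since a countable dense set of admissible parameters gives the same values. By (S1), it remains to bound the last term of (S3) by $CV/n$.

*Step 1: independent pairs.* Put $k=\lfloor n/2\rfloor$ and $\xi_i=(Z_{2i-1},Z_{2i})$. Let $\mu_k$ be the empirical measure of $\xi_1,\dots,\xi_k$. The average of $\mu_kg$ over all permutations of the sample is $U_ng$. By convexity of the supremum and exchangeability,

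$$\mathrm E\sup_g(\mu g-2U_ng)\le\mathrm E\sup_g(\mu g-2\mu_kg).$$

*Step 2: symmetrization.* Let $\psi(t)=2t-t^2/2$. By (S2),

$$\mu g-2\mu_kg\le2(\mu-\mu_k)g-\mu g^2=(\mu-\mu_k)(\psi\circ g)-\tfrac12(\mu+\mu_k)g^2.$$

By Jensen's inequality, the expected supremum of the right side can only increase when $\mu$ is replaced by the empirical measure of independent copies $\xi_1',\dots,\xi_k'$. Exchanging $\xi_i$ and $\xi_i'$ reverses the sign of the $i$th difference and leaves the quadratic term unchanged. Make these exchanges according to independent uniform signs $\varepsilon_i$, and split the supremum between the two samples. This gives

$$\mathrm E\sup_g(\mu g-2\mu_kg)\le\frac2k\,\mathrm E\sup_g\sum_{i=1}^k\Big[\varepsilon_i\psi\{g(\xi_i)\}-\tfrac12g(\xi_i)^2\Big].\tag{S4}$$

*Step 3: a finite maximum.* Condition on the $\xi_i$, and denote the sum in (S4) by $R_\rho$ when $g=g_\rho$. It depends on $\rho$ through its values at $2k\le n$ points, and each summand is $C$-Lipschitz in the two values it uses. Lemma 3.1 therefore gives a set $\mathcal F'$, not depending on the signs, with $\sup_{\mathcal F}R_\rho\le\max_{\mathcal F'}R_\rho+C$.

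Since $\cosh u\le e^{u^2/2}$ and $\psi(t)^2\le9t^2$ on $[-1,1]$,

$$\mathrm E_\varepsilon e^{R_\rho/9}\le\prod_{i=1}^k\exp\Big[\frac{\psi\{g_\rho(\xi_i)\}^2}{162}-\frac{g_\rho(\xi_i)^2}{18}\Big]\le1.$$

Hence $\mathrm E_\varepsilon\max_{\mathcal F'}R_\rho\le9\log\sum_{\mathcal F'}\mathrm E_\varepsilon e^{R_\rho/9}\le9\log|\mathcal F'|\le CV$. As $k\ge n/3$, the right side of (S4) is at most $CV/n$. ∎

### S.2 Proofs for Section 4

**Proof of Lemma 4.1.** Consider a program with real registers, in which each step overwrites one register by an affine function of the registers or by its positive part. On a bounded input set, such a program is a ReLU network with one unit per register and one layer per step. Indeed, a bounded value $t$ passes through a layer as $\sigma(t+b)-b$ for large $b$. Absolute values, clipping, and the maximum or minimum of two numbers each take $O(1)$ steps and scratch registers. All implied constants in this proof are absolute.

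*Step 1: products.* On $[0,1]$, let $v(t)=t(1-t)$ and $w(t)=2\min(t,1-t)$. Direct substitution gives $v=(w+v\circ w)/4$. Iterating,

$$\Big|v-\sum_{i=1}^k4^{-i}w^{\circ i}\Big|\le4^{-k-1}.$$

Now $t^2=|t|-v(|t|)$ on $[-1,1]$, and $ab=\{(a+b)/2\}^2-\{(a-b)/2\}^2$. So two numbers in $[-1,1]$ can be multiplied with error at most $4^{-k}$, using $O(k)$ steps and $O(1)$ registers. Clip each product to $[-1,1]$. Successive multiplication then evaluates a monomial of degree at most $m$ on $[-1,1]^q$ with error at most $m4^{-k}$, and the result lies in $[-1,1]$. Take $k=\lceil\log_4(2+mH/\epsilon)\rceil$.

*Step 2: polynomials.* Evaluate $T_j$ by adding its at most $(m+1)q^m$ terms one at a time. Whenever the $i$th variable is needed, compute it from the input as $[(z_i-a_{ji})/(2\delta_j)]_{[-1,1]}$. The result $G_j$ satisfies

$$|G_j|\le H\ \text{ on }S,\qquad|G_j(z)-F(z)|\le2\epsilon\ \text{ if }z\in S\text{ and }\|z-a_j\|_1\le2\delta_j.$$

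*Step 3: the maximum.* Define

$$f(z)=\max_{j\le N}\Big\{G_j(z)-2H\,\sigma\Big(\frac{\|z-a_j\|_1}{\delta_j}-1\Big)\Big\}.$$

Fix $z\in S$. A ball containing $z$ contributes a term with no penalty, so $f(z)\ge F(z)-2\epsilon$ and $f(z)\ge-H$. Every term with $\|z-a_j\|_1>2\delta_j$ is less than $-H$. The maximum is therefore attained at some $j$ with $\|z-a_j\|_1\le2\delta_j$, which gives $f(z)\le F(z)+2\epsilon$.

To compute $f$, keep the input in $q$ registers and update the maximum for $j=1,\dots,N$, reusing $O(1)$ other registers. Each update takes $O\{(m+1)^2q^mk+q\}$ steps. This gives the stated width and depth. ∎

**Proof of Lemma 4.2.** Put $\lambda=\log(1/r)\ge1$ and $T=2\beta\lambda/c_1$. Let $S$ be the set of $(x,y)\in\mathcal Z$ with $\operatorname{dist}(x,\mathcal M_X)\le\tau$ and $|y|\le T$. Since $P$ and $Q$ have the same marginals, $Q(S^c)\le r^{2\beta}$.

*Step 1: the copula density.* Enlarge by $\tau$ the balls in Condition 2.1(iv), and cover $[-T,T]$ by intervals of length $2r$. This covers $S$ by $N\le(d^A/r)^{d_{\mathcal M}}\lceil T/r\rceil$ sets of diameter at most $\delta=4(r+\tau)\le8$. In each set that meets $S$, choose $a_j\in S$, and put

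$$\delta_j=\delta,\qquad T_j(u)=\sum_{|\alpha|\le s}\frac{\partial^\alpha\rho_0(a_j)}{\alpha!}(2\delta u)^\alpha.$$

By (2), Lemma 4.1 applies with $q=d+1$, $m=s$, $H=Cd^s$ and $\epsilon=B(2\delta)^\beta\ge r^\beta$. It gives a network $f_1$ with $|f_1-\rho_0|\le C(r+\tau)^\beta$ on $S$. Its depth is at most

$$CNd^{s+1}\log(d/r)\le Cd^{Ad_{\mathcal M}+s+2}\,r^{-d_{\mathcal M}-1}\lambda^2.$$

*Step 2: the logarithm.* Let $J=[a,b]$, where $a=\min(1,\inf I+r^\beta)$ and $b=\max(1,\sup I-r^\beta)$. Then $J\subset I\cap[r^\beta,B]$, and every point of $I$ is within $r^\beta$ of $J$.

Cover $J$ by the intervals with centers $b_j=a(5/4)^j\le b$, $j\ge0$, and radii $b_j/4$. With $u=2(t-b_j)/b_j$,

$$\log t=\log b_j+\sum_{i\ge1}\frac{(-1)^{i-1}}{i\,2^i}u^i\qquad(|u|\le1).$$

Truncation at degree $m=\lceil\beta\lambda/\log2\rceil$ leaves an error at most $r^\beta$. The number of intervals, the degree and the coefficient sums are all at most $C\lambda$. Lemma 4.1 with $q=1$ gives a network $f_2$ of depth at most $C\lambda^4$ with $|f_2-\log|\le2r^\beta$ on $J$.

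*Step 3: composition.* Set $f=[f_2([f_1]_J)]_{\log J}$ and $\rho=e^f$. The outer clipping ensures that $\rho$ takes values in $J\subset I$ everywhere. The width of $f$ is at most $d+1+C_0$. Since $\lambda^4\le C/r$ and $d\ge2$, its depth is at most $d^{Kd_{\mathcal M}}r^{-d_{\mathcal M}-2}$ for a suitable $K$. Identity layers after the last hidden layer raise the depth to $L$, so $\rho\in\mathcal F$.

The exponential is $B$-Lipschitz on $\log J$, and clipping is $1$-Lipschitz. Hence on $S$,

$$|\rho-\rho_0|\le\big|\rho-[f_1]_J\big|+\big|[f_1]_J-\rho_0\big|\le2Br^\beta+|f_1-\rho_0|+r^\beta\le C(r+\tau)^\beta.$$

The complement of $S$ contributes at most $B^2r^{2\beta}$ to $\|\rho-\rho_0\|_Q^2$. ∎

### S.3 Proof of Theorem 2.1

Put $r=n^{-1/(d_\star+2\beta)}$, so that $\Lambda_n=r^{-d_\star/2}=\sqrt n\,r^\beta$. The assumptions give $LD^{3/2}\ge\Lambda_n$. Consequently,

$$r^\beta\le\frac{LD^{3/2}}{\sqrt n},\qquad\log n=\Big(2+\frac{4\beta}{d_\star}\Big)\log\Lambda_n\le C\log(LD^{3/2})\le CLD.\tag{S5}$$

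If $r>e^{-2K-3}$, then $\|\widehat\rho-\rho_0\|_Q\le B\le Cr^\beta$, which proves (3) and (4). Otherwise, the lower bound on $d_\star$ gives

$$L\ge d^{-3/2}\Lambda_n\ge d^{-3/2}\,r^{-(d_{\mathcal M}\log d)/2}\,r^{-d_{\mathcal M}-2}\ge d^{Kd_{\mathcal M}}r^{-d_{\mathcal M}-2}\ge1.\tag{S6}$$

Thus Lemma 4.2 applies. By (S5), $V\le CL^2D^3$, so Lemma 3.2 yields

$$\mathrm E\|\widehat\rho-\rho_0\|_Q^2\le C\Big\{(r+\tau)^{2\beta}+\frac{L^2D^3}n\Big\}.$$

Together with (S5), this proves (3). For the width and depth in (4), (S6) shows that $L\le2\gamma d^{-3/2}\Lambda_n$. Hence $LD^{3/2}/\sqrt n\le C\gamma r^\beta$, which proves (4). Finally, $P\le BQ$ transfers both bounds to $L_2(P)$. ∎

### S.4 Necessity of a shrinking neighborhood

Fix $d\ge2$, $B\ge2$ and $\phi(t)=(t-1)^2$. Let $\tau=n^{-a}$ with $0\le a<1/(1+2\beta)$. Constants in this section may depend on $d$. The $\tau$-neighborhood of $\mathcal M=[0,1]\times\{0\}^{d-1}\times[0,1]$ contains the box $[0,\tau/d]^d\times[0,1]$. Let $Q$ be uniform on this box, and put $h=(\tau^d/n)^{1/(d+1+2\beta)}=o(\tau)$.

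The box contains $N\asymp\tau^dh^{-d-1}=nh^{2\beta}$ disjoint open cubes of side $h$, with centers $z_j$. Let $\chi$ be the $(d+1)$-fold tensor product of a nonzero smooth odd function supported in $(-1/2,1/2)$. For a small constant $c>0$, define

$$\rho_\omega(z)=1+ch^\beta\sum_{j=1}^N\omega_j\,\chi\{(z-z_j)/h\},\qquad\omega\in\{0,1\}^N.$$

Each law $\rho_\omega Q$ has the marginals of $Q$, so its copula density is $\rho_\omega$. Moreover, $\rho_\omega\ge1/2$, and Conditions 2.1 and 2.2 hold with $d_{\mathcal M}=2$.

If $\omega$ and $\omega'$ differ in one coordinate, the $\chi^2$-divergence of the two laws is $O(c^2h^{2\beta}/N)=O(c^2/n)$. For small $c$, their $n$-fold products are therefore within total variation distance $1/2$. Under this hypothesis, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every estimator of $\omega$ has expected Hamming error at least $N/4$ for some $\omega$. That error is then at least $N/8$ with probability at least $1/8$.

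Apply this to the index of the $\rho_\omega$ nearest in $L_2(Q)$ to an arbitrary estimator of $\rho_0$. For some $\omega$, with probability at least $1/8$, that estimator has an error in both $L_2(Q)$ and $L_2(P)$ of order at least

$$h^\beta=n^{-\beta(ad+1)/(d+1+2\beta)}.$$

For $a=0$, this is the rate in the full dimension $d+1$. More generally, suppose that (1) holds uniformly with an effective dimension $d'\in[1,d/2]$. Comparing exponents gives

$$a\ge\frac{d+1-d'}{d(d'+2\beta)}\ge\frac1{2d'+4\beta}.$$

The last lower bound on $a$ is automatic when $a\ge1/(1+2\beta)$. In either case, $\tau=n^{-a}$ satisfies (5) for every $d_\star\ge2d'+2\beta$. ∎
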